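\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathbf M}
\DeclareMathOperator{\dv}{div}

\title{Benign Overfitting in Ill-Posed Inverse Problems:\\ Collocation as Implicit Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wong, Wu, Liu and Lu showed that kernel interpolation can overfit benignly in fixed dimension when the data are noisy derivatives of the unknown, so that inversion smooths the noise. We treat the ill-posed case, in which the solution of an elliptic PDE is observed and a source or coefficient is unknown. The estimator minimizes fixed Sobolev norms while fitting $n$ noisy observations and $m$ collocation equations exactly. For an unknown source and an operator of order $k$ in dimension $d$, we prove that the interpolating solution is consistent if and only if $d\ge 2k$ and $m$ lies in an explicit window. The collocation equations create an implicit ridge, and for $d>2k$ a suitable $m$ gives the minimax rate for the source. Collocating a second-order equation as a first-order system gives polynomial rates for all $d\ge3$, also in nonlinear problems. The interpolator then recovers a Schr\"odinger potential at the minimax rate, and a Darcy conductivity at the rate known for Tikhonov regularization.
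\end{abstract}

\section{Introduction}

In many inverse problems one measures the solution of a partial differential equation (PDE) and wants a term of the equation: a heat source from temperatures, or a permeability from pressures. This amounts to differentiating noisy data, so the statistical theory rests on regularization \cite{EHN,NGW}. Physics-informed learning \cite{RPK,CHOS} represents the solution and the unknown by two expressive models. It trains them to match the measurements and to satisfy the equation at collocation points. With enough capacity, both losses can reach zero.

Wong, Wu, Liu and Lu \cite{WWLL} asked whether interpolators generalize in inverse problems, which properties of the problem decide this, and how to choose the inductive bias. They analyzed observations $y_i=\A f^*(x_i)+\varepsilon_i$ with $\A$ a differential operator, where $\A^{-1}$ damps the interpolated noise. That mechanism is unavailable in the ill-posed model
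\[
y_i=u^*(x_i)+\varepsilon_i,\qquad \A u^*=f^*,
\]
where passing from the data to $f^*$ amplifies the noise. This leads to our question.
\begin{center}
\emph{When can an estimator that fits noisy data exactly solve an ill-posed inverse problem,\\ and can it do so optimally?}
\end{center}
Given a set $Z$ of $m$ collocation points, we study the \textbf{physics-informed interpolator}
\begin{equation}\label{eq:est}
\boxed{(\hat u,\hat f)=\arg\min\ \|u\|_{H^s}^2+\|f\|_{H^t}^2\quad\text{s.t.}\quad u(x_i)=y_i\ \ (i\le n),\quad \A u=f\ \text{ on }Z.}
\end{equation}
The norms do not change with $n$, and there is no ridge or bandwidth to tune.

If the equation is imposed nowhere, or everywhere, then $\hat u$ is an ordinary Sobolev kernel interpolant, which is inconsistent \cite{RZ,Buch,Haas}. We show that there can be a benign regime in between. Suppose $d>2k$, where $k$ is the order of $\A$. A noisy label can be fitted by a spike of width $m^{-1/d}$ that respects all collocation equations, at a cost of order $m^{2s/d-1}$. Up to a constant, no perturbation that leaves $f$ unchanged is cheaper. As a result, \eqref{eq:est} behaves like ridge regression with parameter $m^{1-2s/d}/n$.

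\subsection{Related Works}

\paragraph{Physics-informed learning and inverse problems:}
Estimator \eqref{eq:est} is the method of Chen, Hosseini, Owhadi and Stuart \cite{CHOS} with the data misfit replaced by exact constraints. Noiseless collocation is analyzed in \cite{Batlle} by combining sampling inequalities with PDE stability, as we also do. First-order formulations are common in practice \cite{MIM}. Nickl, van de Geer and Wang \cite{NGW} proved rates for Tikhonov regularization in the Schr\"odinger and Darcy problems, and the last step of our nonlinear analysis follows their scheme. Recent statistical guarantees for physics-informed estimators \cite{Wang,AM,BM} use explicit regularization. Coarse discretization is also known to regularize \cite{EHN}, by limiting the degrees of freedom. Here the model is infinite-dimensional and $m\gg n$.

\paragraph{Interpolation with kernels:}
The idea that a spectral tail acts as a ridge comes from \cite{BLLT} and was developed for kernels in \cite{BS}. The bounds of \cite{WWLL} build on these works. They require $\A$ and the kernel to share eigenfunctions, and they contain a concentration coefficient that is bounded for sub-Gaussian features. In fixed dimension, Sobolev interpolation is inconsistent \cite{RZ,Buch,Haas,Yang,Kar}. Consistent interpolators for regression have been obtained by building spikes into the kernel \cite{BRT,Haas}, whereas our spikes are produced by the equation. The threshold $d=2k$ is the dimension at which points lose their $H^k$ capacity. The same threshold causes spikes in semi-supervised learning with Laplacians \cite{NSZ,ZB}.

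\subsection{Contribution and Technical Challenges}

\begin{itemize}
\item We give a \textbf{necessary and sufficient condition} for benign overfitting of \eqref{eq:est}, for every sequence $m=m(n)$ and every invertible elliptic operator with smooth coefficients on the torus (Theorem~\ref{thm:iff}).
\item We prove that exact interpolation attains the \textbf{minimax rate in ill-posed problems}, both linear (Theorem~\ref{thm:curve}) and nonlinear (Theorem~\ref{thm:mixed}). We know of no earlier consistency result for minimum norm interpolation of noisy data in these problems.
\item We assume neither shared eigenfunctions nor well-behaved features. The collocated kernel has no explicit eigenbasis, and close pairs of samples make its Gram matrix nearly singular. We handle it with local test functions and a count of poorly sampled cubes. For nonlinear problems we also show that the cost of fitting noise is asymptotically independent of the coefficient.
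\end{itemize}

\section{Preliminaries, Notations, and Assumptions}

The domain $\Omega$ is the torus $\T^d$ in Section~\ref{sec:main}, and a bounded smooth domain of unit volume in Section~\ref{sec:app}. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_j$ for the $H^j$ norm, and $|g|_n^2=\frac1n\sum_i g(x_i)^2$. In the estimators, $\|\cdot\|_s$ and $\|\cdot\|_t$ may be any fixed equivalent Hilbert norms, such as those of Mat\'ern kernels. Limits are taken as $n\to\infty$ with $m=m(n)$. Constants never depend on $n$ or $m$.

\begin{assumption}[Data and collocation points]\label{as:data}
\textbf{(a)} The points $X=\{x_1,\dots,x_n\}$ are i.i.d.\ uniform on $\Omega$. The $\varepsilon_i$ are i.i.d., independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.
\textbf{(b)} The set $Z$ is deterministic and quasi-uniform. That is, with $\ell=m^{-1/d}$ and a fixed $c_0\in(0,\frac14)$, its points are at distance at least $4c_0\ell$ from each other and from $\partial\Omega$, and every point of $\Omega$ is within $\ell/c_0$ of $Z$.
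\end{assumption}

\begin{assumption}[Operator and norms]\label{as:op}
$\A$ is an invertible elliptic differential operator of order $k\ge2$ on $\T^d$ with smooth real coefficients. Thus $\A:H^{j+k}\to H^j$ is an isomorphism for every $j$. The exponents are integers with $s>k+d/2$ and $t>d/2$.
\end{assumption}

\section{Main Theorem: Excess Risk of the Physics-Informed Interpolator}\label{sec:main}

\subsection{Excess Risk and Eigenspectrum of the Collocated Kernel}

Let $\V$ be the Hilbert space of pairs $U=(u,f)\in H^s\times H^t$ with $\A u=f$ on $Z$, normed by $\|U\|_\V^2=\|u\|_s^2+\|f\|_t^2$. The solution of \eqref{eq:est} is a linear function $Iy=(I_1y,I_2y)$ of the labels. Therefore
\[
\E_\varepsilon\|\hat u-u^*\|^2=\underbrace{\|I_1(u^*|_X)-u^*\|^2}_{\text{bias }\mathsf B}+\underbrace{\sigma^2\|I_1\|^2_{\mathrm{HS}(\mathbb R^n\to L^2)}}_{\text{variance }\mathsf V}.
\]
Put $b=t+k$ and $\bar b=\max\{b,s\}$. For $N\ge1$ define
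\[
\mu(N)=N^{-2\bar b}+\min\{\ell^{2(s-k)}N^{-2k},\,N^{-2s}\},\qquad \mu_j=\mu(j^{1/d}).
\]
Then
\begin{equation}\label{eq:doubling}
M^{-2\bar b}\mu(N)\le\mu(MN)\le M^{-2k}\mu(N)\qquad(M\ge1).
\end{equation}
For $M=1,2,4,\dots$, let $u_M$ be the dyadic Fourier blocks of $u$.

\begin{lemma}[Spectral envelope]\label{lem:env}
Every $U\in\V$ satisfies $\sum_M\|u_M\|^2/\mu(M)\lesssim\|U\|_\V^2$.
\end{lemma}
\begin{proof}
This is immediate if $b\le s$. Otherwise write $u=\A^{-1}f+w$. Then $\|\A^{-1}f\|_b+\|w\|_s\lesssim\|U\|_\V$. Since $\A w$ vanishes on $Z$, inequality \eqref{eq:zeros} gives $\|w\|_k\lesssim\|\A w\|\lesssim\ell^{s-k}\|U\|_\V$. These bounds account for the three terms in $\mu$.
\end{proof}

Collocation thus adds about $m$ eigenvalues that decay only like $j^{-2k/d}$. They form a heavy tail precisely when $d\ge2k$.

\begin{definition}[Implicit ridge]
For $m>n$ put
\[
\kappa=\begin{cases}m^{1-2s/d},&d>2k,\\ m^{1-2s/d}\log(m/n),&d=2k,\end{cases}
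\qquad \gamma=\frac\kappa n,\qquad \Lambda=\gamma^{-1/(2b)}.
\]
We call $\gamma$ the implicit ridge and $\Lambda$ the frequency cutoff.
\end{definition}

\subsection{Main Results}

\begin{theorem}[Exact condition for benign overfitting]\label{thm:iff}
Let Assumptions \ref{as:data} and \ref{as:op} hold, and let $f^*\in H^t$. Then $\mathsf B+\mathsf V\to0$ in probability if and only if
\begin{equation}\label{eq:cond}
d\ge2k,\qquad m/n\to\infty,\qquad \Lambda^d/n\to0.
\end{equation}
Under \eqref{eq:cond}, the convergence also holds in expectation. If \eqref{eq:cond} fails, there is a subsequence along which, for every $\delta>0$, eventually $\mathbb P(\mathsf V\ge c_\delta\sigma^2)\ge1-\delta$ with $c_\delta>0$.
\end{theorem}

\begin{remark}
For $d>2k$, condition \eqref{eq:cond} reads
\[
n\ll m\ll n^{(2t+2k-d)/(2s-d)}.
\]
The inequality $d\ge2k$ says that the Green's function of $\A$ is not square integrable.
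\end{remark}

\begin{theorem}[Learning curve for the source]\label{thm:curve}
Let Assumptions \ref{as:data} and \ref{as:op} hold with $d>2k$. Let $f^*\in H^r$ with $d/2-k<r\le t$, and let $m\asymp n^\beta$ with
\[
\max\Big\{2,\frac d{d-2k}\Big\}<\beta<\frac{2b-d}{2s-d}.
\]
Then, uniformly over bounded sets of $f^*$ in $H^r$,
\[
\|\hat u-u^*\|+\Lambda^{-k}\|\hat f-f^*\|=O_P\Big(\Lambda^{-r-k}+\sigma\sqrt{\Lambda^d/n}\Big).
\]
\end{theorem}

\begin{remark}
Define
\begin{equation}\label{eq:beta}
\beta_k^*=\frac{d\,(2t-2r-d)}{(2s-d)(2r+2k+d)}.
\end{equation}
The choice $\beta=\beta_k^*$ is allowed once $t$ is large, and it gives $\Lambda\asymp n^{1/(2r+2k+d)}$. Then $\|\hat f-f^*\|=O_P(n^{-r/(2r+2k+d)})$. For Gaussian noise this is the classical minimax rate for estimating $k$ derivatives of a regression function of smoothness $r+k$ \cite{Stone}.
\end{remark}

Theorem~\ref{thm:iff} is proved in Appendices \ref{app:lower} and \ref{app:upper}, and Theorem~\ref{thm:curve} in Appendix~\ref{app:curve}.

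\section{Applications}\label{sec:app}

\subsection{Nonlinear Inverse Problems in First-Order Form}

Theorem~\ref{thm:iff} excludes second-order equations in three dimensions. The relevant order, however, is that of the equations being collocated, and this can be lowered. Consider
\begin{equation}\label{eq:pde}
-\dv(a\nabla u)+qu=f\ \text{ in }\Omega,\qquad u=u_\partial\ \text{ on }\partial\Omega.
\end{equation}
One of $f,q,a$ is the unknown $\theta$, and $u_\theta$ denotes the solution. We observe noisy values of $u^*=u_{\theta^*}$.

\begin{assumption}\label{as:mixed}
Let $d\ge3$. Let $r,s>1+d/2$ and $t\ge\max\{r,s\}$ be integers. The known terms of \eqref{eq:pde} are smooth on $\bar\Omega$, with $a>0$ and $q\ge0$. For a fixed $R$, one row of the following table applies.
\begin{center}
\begin{tabular}{l|l|l|c}
Unknown $\theta$ & Admissibility & Identifiability & $\iota$\\\hline
source $f$ & none & none & 2\\
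Schr\"odinger potential $q$ & $0\le q\le R$ & $f\ge0$, $u_\partial>0$ & 2\\
Darcy conductivity $a$ & $1/R\le a\le R$, $|\nabla a|\le R$ & $f>0$, $q=0$, $u_\partial=0$ & 1
\end{tabular}
\end{center}
The truth $\theta^*\in H^r$ satisfies the admissibility inequalities strictly on $\bar\Omega$.
\end{assumption}

Let $\Theta$ be the set of admissible $\theta\in H^t$. The \textbf{first-order interpolator} $(\hat u,\hat v,\hat\theta)$ is any solution of
\begin{equation}\label{eq:mixed}
\boxed{\begin{aligned}
\min\ &\|u\|_s^2+\|v\|_s^2+\|\theta\|_t^2\quad\text{over }u\in H^s,\ u|_{\partial\Omega}=u_\partial,\ v\in(H^s)^d,\ \theta\in\Theta\\
\text{s.t. }&u(x_i)=y_i\ \ (i\le n),\qquad \nabla u=v\ \text{ and }\ -\dv(av)+qu=f\ \text{ on }Z.
\end{aligned}}
\end{equation}
In this setting we put $\kappa=m^{1-2s/d}$, $\gamma=\kappa/n$, $b=t+\iota$ and $\Lambda=\gamma^{-1/(2b)}$.

\begin{theorem}[Interpolation acts as Tikhonov regularization]\label{thm:mixed}
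Let Assumptions \ref{as:data} and \ref{as:mixed} hold. There is $\beta_0$, depending only on $d$ and $s$, such that the following holds whenever $m\ge n^{\beta_0}$ and $\Lambda^{2d}=o(n)$.
\begin{enumerate}
\item[(a)] With probability tending to one, \eqref{eq:mixed} has a solution, and every solution satisfies
\[
\|\hat u-u_{\hat\theta}\|_1\le C/n,\qquad \J(\hat\theta)\le\inf_\Theta\J+C/n,
\]
where
\[
\J(\theta)=\tfrac1n(y-u_\theta|_X)^\top\M\,(y-u_\theta|_X)+\gamma\|\theta\|_t^2.
\]
The symmetric matrix $\M$ does not depend on $\theta$ or $y$, and its eigenvalues lie in $[1/C,C]$.
\item[(b)] With $\delta_n=\Lambda^{-r-\iota}+\sqrt{\Lambda^d/n}$,
\[
\|\hat u-u^*\|=O_P(\delta_n),\qquad \|\hat u-u^*\|_1=O_P(\Lambda\delta_n),\qquad \|\hat\theta-\theta^*\|=O_P(\Lambda^2\delta_n).
\]
\end{enumerate}
The bounds are uniform over bounded sets of $\theta^*$ in $H^r$ that are admissible with a fixed margin.
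\end{theorem}

\begin{remark}\label{rem:rates}
For large $t$ we may take $m\asymp n^{\beta_\iota^*}$, with $\beta^*_\iota$ as in \eqref{eq:beta}. The errors are then:
\begin{center}
\begin{tabular}{l|c|c}
 & $\|\hat u-u^*\|$ & $\|\hat\theta-\theta^*\|$\\\hline
source, potential & $n^{-(r+2)/(2r+4+d)}$ & $n^{-r/(2r+4+d)}$\\
conductivity & $n^{-(r+1)/(2r+2+d)}$ & $n^{-(r-1)/(2r+2+d)}$
\end{tabular}
\end{center}
The rate for the source and the potential is minimax under Gaussian noise (Appendix~\ref{app:minimax}). The conductivity rates equal those proved for Tikhonov regularization in \cite{NGW}. We do not claim that the rate for $\hat a$ is optimal.
\end{remark}

\subsection{Implication of Our Results}

\paragraph{Selection of Inductive Bias:}
For $d\ge2k$, the window in Theorem~\ref{thm:iff} is nonempty exactly when $t>s-k$. The model for the unknown must be smoother than the image under $\A$ of the model for the solution. In particular, the matched choice $t=s-k$ never overfits benignly.

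\paragraph{Takeaway to Practitioners:}
The number of collocation points is a regularization parameter, and consistency fails both with too few and with too many. Equivalent forms of one equation can also behave differently. For $-\Delta u+u=f$ on $\T^3$, the solution estimate in \eqref{eq:est} is inconsistent for every $m$, $s$ and $t$. The first-order interpolator attains the minimax rate on the same problem (Appendix~\ref{app:minimax}).

\section{Conclusions}

Exact interpolation of noisy data can solve ill-posed and nonlinear inverse problems at the minimax rate. For the linear problem, we determined exactly when the interpolating solution is consistent.

Several questions remain. The exponent $\beta_0$ from our proof is large, and the optimal $m$ depends on the smoothness of the truth. Theorem~\ref{thm:mixed} concerns global minimizers and does not cover $d=2$. The negative part of Theorem~\ref{thm:iff} concerns $\hat u$, so it leaves open whether $\hat f$ can be consistent when $\hat u$ is not.

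\appendix

\section{Additional Notations and Some Useful Lemmas}

Fix a smooth function $\chi$ that equals $1$ on $\{|x|\le\frac12\}$ and is supported in $\{|x|<1\}$. Write $\chi_{w,\rho}=\chi((\cdot-w)/\rho)$. We use three standard inequalities, for integers $0\le i<d/2<j$ and $g\in H^j$:
\begin{align}
\|g\|&\lesssim\ell^j\|g\|_j&&\text{if }g|_Z=0,\label{eq:zeros}\\
\rho^d\textstyle\sum_{z\in Z}g(z)^2&\lesssim\|g\|^2+\rho^{2j}\|g\|_j^2&&\text{if }0<\rho\le\ell,\label{eq:trace}\\
\|g\|_{L^\infty}&\lesssim\rho^{i-d/2}\|g\|_i+\rho^{j-d/2}\|g\|_j&&\text{if }0<\rho\le1.\label{eq:agmon}
\end{align}
The first is the zeros lemma of \cite{NWW}. The second is the Sobolev embedding on disjoint balls of radius $c_0\rho$. The third is Agmon's inequality.

Up to and including Appendix~\ref{app:curve} we work in the setting of Section~\ref{sec:main}. Let $\A_k(z,\xi)$ be the principal symbol of $\A$. Given $\rho\le\ell$ and unit vectors $\xi_z$, put
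\[
\omega_z(x)=\chi_{z,c_0\rho}(x)\,\frac{(\xi_z\cdot(x-z))^k}{k!\,\A_k(z,\xi_z)},\qquad \mathcal R_\rho g=g-\sum_{z\in Z}\A g(z)\,\omega_z.
\]

\begin{lemma}[Repairing the constraints]\label{lem:repair}
For $g\in H^s$ we have $(\mathcal R_\rho g,0)\in\V$, and
\[
\|\mathcal R_\rho g-g\|_j\lesssim\rho^{k-j}\big(\|g\|_k+\rho^{s-k}\|g\|_s\big)\qquad(j=0,\dots,s).
\]
If $d\ge2$, the $\xi_z$ can be chosen so that $\mathcal R_\rho g(x)=g(x)$ at one prescribed point $x$.
\end{lemma}
\begin{proof}
The $\omega_z$ have disjoint supports, $\A\omega_z(z)=1$, and $\|\omega_z\|_j^2\lesssim\rho^{d+2(k-j)}$. Apply \eqref{eq:trace} to $\A g\in H^{s-k}$. For the last claim take $\xi_z\perp x-z$.
\end{proof}

Define
\[
\bar\gamma=\frac1n\sum_{j\ge n}\mu_j,\qquad \mathcal N=\sum_{j\ge1}\min\{1,\mu_j/\bar\gamma\}^2.
\]

\begin{lemma}[The tail condition]\label{lem:tail}
Condition \eqref{eq:cond} holds if and only if $\mu_n=o(\bar\gamma)$. In that case $b>s$, $\bar\gamma\asymp\gamma$ and $\mathcal N=o(n)$.
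\end{lemma}
\begin{proof}
If $d<2k$, then $\bar\gamma\asymp\mu_n$ by \eqref{eq:doubling}. The same holds along any subsequence with $m\lesssim n$, because then $\mu_j\asymp j^{-2s/d}$ for $j\ge n$.

Now let $d\ge2k$ and $m/n\to\infty$. Splitting the sum at $j=m$ gives $\bar\gamma\asymp n^{-2\bar b/d}+\gamma$, while $\mu_n=n^{-2\bar b/d}+o(\gamma)$. So $\mu_n=o(\bar\gamma)$ is equivalent to $n^{-2\bar b/d}=o(\gamma)$. Since $\gamma=o(n^{-2s/d})$, this condition and $\Lambda^d=o(n)$ each force $b>s$, and then they coincide.

Finally, for each $\epsilon>0$, \eqref{eq:doubling} gives
\[
\mathcal N\le\epsilon n+\bar\gamma^{-2}\mu_{\lceil\epsilon n\rceil}\sum_{j\ge\epsilon n}\mu_j\le\epsilon n+C_\epsilon\,n\mu_n/\bar\gamma.\qedhere
\]
\end{proof}

\section{Concentration and Bounds on Eigenvalues}

Let $X'$ be $X$, or $X$ with the point of one prescribed index removed. Put $\V'=\{U\in\V:u|_{X'}=0\}$. Let $\nu_1\ge\nu_2\ge\cdots$ be the squared singular values of the map $\V'\to L^2$, $U\mapsto u$. Lemma~\ref{lem:env} and the min-max principle give $\nu_j\lesssim\mu_j$.

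\begin{lemma}[Sampling inequality]\label{lem:samp}
There are constants $c,c_1>0$ with the following property, for every $m$. For each dyadic $N\le c_1n^{1/d}$ there is an integer $D_N=D_N(X')$ with $\E D_N\lesssim N^de^{-cn/N^d}$, and a subspace of $\V$ of codimension at most $D_N$ on which
\[
\|u\|^2\lesssim\frac1n\sum_{x\in X'}u(x)^2+\big(\mu(N)+\bar\gamma\big)\|U\|_\V^2.
\]
\end{lemma}
\begin{proof}
Let $h$ be a trigonometric polynomial of degree at most $M$, and partition $\T^d$ into cubes $Q$ of side $\rho$. Sobolev embedding on cubes of side about $\min\{\rho,1/M\}$ and Bernstein's inequality give
\begin{equation}\label{eq:pp}
\sum_Q\sup_Q|h|^2\lesssim(\rho^{-d}+M^d)\|h\|^2.
\end{equation}

Call the dyadic cubes with volume in $[8/n,2^{d+3}/n)$ \emph{small}, and those of side $\eta/N$ \emph{large}. The dyadic constant $\eta\le1$ is fixed below, and $c_1$ is chosen so that large cubes are unions of small ones. A large cube is \emph{deficient} if more than half of its small cubes miss $X'$. If it consists of $L$ small cubes, this has probability at most $2^Le^{-2L}\le e^{-L}$. Let $D_N$ count the deficient cubes. Since $L\asymp n/N^d$, the bound on $\E D_N$ follows.

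Put $h=\sum_{M\le N}u_M$, and restrict to those $U$ for which $h$ vanishes at the center of each deficient cube. Let $X''\subset X'$ contain one point from each occupied small cube, and write $|g|_*^2=\frac1n\sum_{X''}g^2$. Every large cube satisfies $|Q|\min_Qh^2\lesssim\frac1n\sum_{X''\cap Q}h^2$. Applying \eqref{eq:pp} to $\nabla h$, we get
\[
\|h\|^2\lesssim|h|_*^2+(\eta/N)^{d+2}\sum_Q\sup_Q|\nabla h|^2\lesssim|h|_*^2+\eta^2\|h\|^2.
\]
For small $\eta$ this yields $\|h\|\lesssim|h|_*$.

Next, \eqref{eq:pp} on the small cubes gives $|u_M|_*^2\lesssim(1+M^d/n)\|u_M\|^2$. By Cauchy--Schwarz, Lemma~\ref{lem:env} and \eqref{eq:doubling},
\[
|u-h|_*^2+\|u-h\|^2\lesssim\|U\|_\V^2\sum_{M>N}(1+M^d/n)\mu(M)\lesssim(\mu(N)+\bar\gamma)\|U\|_\V^2.
\]
The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:eig}
Under \eqref{eq:cond}, $\E\sum_j\nu_j^p\lesssim\gamma^p\mathcal N$ for each fixed $p\ge2$.
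\end{lemma}
\begin{proof}
Since $\nu_j\lesssim\mu_j$, the eigenvalues below any fixed multiple of $\bar\gamma$ contribute $O(\bar\gamma^p\mathcal N)$. This settles the case $\mu(1)\le\bar\gamma$.

Otherwise let $N_*$ be the largest dyadic number with $\mu(N_*)>\bar\gamma$. Then $\mu(N_*)\asymp\bar\gamma$ and $N_*^d\le\mathcal N=o(n)$. By Lemma~\ref{lem:samp}, there is a constant $C$ such that $\nu_1\le C\mu(1)$ and, for each dyadic $N\le N_*$, at most $D_N$ eigenvalues exceed $C\mu(N)$. Group the eigenvalues above $C\mu(N_*)$ into the intervals $(C\mu(N),C\mu(N/2)]$. Their expected contribution is at most a constant times
\[
\sum_{N\le N_*}\mu(N)^p\,\E D_N\lesssim\bar\gamma^pN_*^d\sum_{N\le N_*}(N_*/N)^{2bp}e^{-c(N_*/N)^d}\lesssim\bar\gamma^p\mathcal N.\qedhere
\]
\end{proof}

\section{Lower Bound for the Variance}\label{app:lower}

We prove the negative part of Theorem~\ref{thm:iff}. If \eqref{eq:cond} fails, Lemma~\ref{lem:tail} gives a subsequence with $\bar\gamma\lesssim\mu_n$. We show that the interpolator then nearly reproduces a space of dimension proportional to $n$.

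\paragraph{A space of functions with small norm.}
For each $N\ge1$ there is a deterministic subspace $E\subset\V$ of dimension $J\asymp N^d$ on which
\begin{equation}\label{eq:cheap}
\mu(N)\|U\|_\V^2\lesssim\|u\|^2.
\end{equation}
To see this, let $h$ range over the trigonometric polynomials of degree at most $N$. The pairs $(h,\A h)$ have norm $\lesssim N^{\bar b}\|h\|$. Next take $\rho=\min\{\ell,c/N\}$ with $c$ small. By Lemma~\ref{lem:repair}, $\|\mathcal R_\rho h\|\ge\|h\|/2$, and the pairs $(\mathcal R_\rho h,0)$ have norm $\lesssim\max\{N^s,\ell^{k-s}N^k\}\|h\|$. The family with the smaller bound satisfies \eqref{eq:cheap}.

\paragraph{Reproduction.}
Take a dyadic $N'\asymp\epsilon n^{1/d}$ and put $N=\epsilon_0N'$. For $U\in E$, the error $U-I(u|_X)$ has norm at most $\|U\|_\V$, and its first component vanishes on $X$. Apply Lemma~\ref{lem:samp} at scale $N'$ to this error. On a subspace of $E$ of codimension at most $D_{N'}$, we obtain from \eqref{eq:doubling} and \eqref{eq:cheap}
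\[
\|u-I_1(u|_X)\|^2\lesssim\mu(N')\|U\|_\V^2\lesssim\epsilon_0^{2k}\|u\|^2.
\]
Fix $\epsilon_0$ so that this implies $\|I_1(u|_X)\|\ge\|u\|/2$. Since $\E D_{N'}/J\lesssim\epsilon_0^{-d}e^{-c/\epsilon^d}$, we can then fix $\epsilon$ so that $D_{N'}\le J/4$ with probability at least $1-\delta/2$.

\paragraph{Counting singular values.}
On $E$, the quadratic form $|u|_n^2$ has expected trace $J$ relative to $\|u\|^2$. With probability at least $1-\delta/2$, at most $J/4$ of its eigenvalues exceed $8/\delta$. On both events there is a subspace of $E$ of dimension at least $J/2$ on which
\[
\|I_1(u|_X)\|^2\ge\frac14\|u\|^2\ge\frac{\delta}{32n}\sum_iu(x_i)^2.
\]
The first inequality and \eqref{eq:cheap} show that $U\mapsto u|_X$ is injective there. Hence $I_1$ has at least $J/2$ squared singular values of size at least $\delta/(32n)$, and $\mathsf V\ge\sigma^2\delta J/(64n)\ge c_\delta\sigma^2$. \qed

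\section{Upper Bound for the Variance and the Bias}\label{app:upper}

Assume \eqref{eq:cond}, so that $d\ge4$. Take $x=x_n$ and $X'=X\setminus\{x\}$. Let $G_x\in\V'$ represent the functional $U\mapsto u(x)$, and let $G(\cdot,x)$ be its first component. The interpolant of the $n$th unit vector is $G_x/G(x,x)$, and
\[
1/G(x,x)=\min\{\|U\|_\V^2:U\in\V',\ u(x)=1\}.
\]

\begin{lemma}[Clusters of samples]\label{lem:cluster}
There is $\lambda>1$ with $\E\,G(x,x)^{-\lambda}\lesssim\kappa^{-\lambda}$.
\end{lemma}
\begin{proof}
Write $[g]=\max_{|\alpha|\le s}\ell^{|\alpha|}\|\partial^\alpha g\|_{L^\infty}$. For a point $w\notin X'$ put
\[
g_w=\chi_{w,c_0\ell}\prod_i\frac{(\cdot-x_i)\cdot(w-x_i)}{|w-x_i|^2},\qquad \Gamma(w)=\prod_i\frac{C_1\ell}{|w-x_i|},
\]
where both products run over the $x_i\in X'$ with $|x_i-w|<c_0\ell$. Then $g_w(w)=1$ and $g_w|_{X'}=0$. For a large constant $C_1$, the Leibniz rule gives $[g_w]\lesssim\Gamma(w)$. For fixed $w$ and $0<p<d$, independence gives
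\begin{equation}\label{eq:gamma}
\E\,\Gamma(w)^p\le(1+C\ell^d)^{n}\lesssim1.
\end{equation}

The ball $B(x,c_0\ell)$ contains at most one collocation point. If it contains none, then $(g_x,0)\in\V'$, and we set $Y=\Gamma(x)^2$. If it contains $z$, put $\varrho=|x-z|/\ell$, and take $\omega_z$ with $\rho=\ell$ and $\xi_z\perp x-z$. Define
\[
\phi_1=g_x-\A g_x(z)\,\omega_zg_z,\qquad \phi_2=g_x\,(1-\chi_{z,|x-z|}).
\]
Since $\omega_z$ vanishes to order $k$ at $z$, we have $\A(\omega_zg_z)(z)=1$. So both functions satisfy $(\phi_i,0)\in\V'$ and $\phi_i(x)=1$. Moreover $[\phi_1]\lesssim\Gamma(x)\Gamma(z)$ and $[\phi_2]\lesssim\Gamma(x)\varrho^{-s}$. A minimum is at most a weighted geometric mean, so
\[
\min_i[\phi_i]^2\lesssim Y:=\Gamma(x)^2\,\Gamma(z)^{2-2/s}\varrho^{-2}.
\]
In both cases $1/G(x,x)\lesssim\ell^{d-2s}Y$.

Choose $\lambda_0>1$ with $p:=\lambda_0(4-2/s)<4$. In the second case $Y^{\lambda_0}\le(\Gamma(x)^p+\Gamma(z)^p)\varrho^{-2\lambda_0}$, and $2\lambda_0<d$. Apply \eqref{eq:gamma} conditionally on $x$, and then integrate over $x$. This gives $\E Y^{\lambda_0}\lesssim1$, which proves the lemma for $d>2k$.

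For $d=2k$ we must gain a logarithm. Put $\rho_0=(mn)^{-1/(2d)}$ and $L=\lfloor\log_2(\rho_0/\ell)\rfloor\asymp\log(m/n)$, and let $g=\frac1L\sum_{i=1}^L\chi_{x,2^i\ell}$. The gradients of the summands have disjoint supports. Hence $\|\partial^\alpha g\|^2\lesssim L^{-2}\sum_i(2^i\ell)^{d-2|\alpha|}$ for $|\alpha|\ge1$. Together with $\|g\|\lesssim\|\nabla g\|$, this gives
\[
\|g\|_k^2+\ell^{2(s-k)}\|g\|_s^2\lesssim1/L.
\]
By Lemma~\ref{lem:repair}, $\mathcal R_\ell g$ can be chosen equal to $1$ at $x$. It is supported in $B(x,2\rho_0)$ and satisfies $\|\mathcal R_\ell g\|_s^2\lesssim1/\kappa$. Therefore
\[
\kappa/G(x,x)\lesssim1+Y\log(m/n)\,\mathbf 1\{X'\cap B(x,2\rho_0)\ne\emptyset\}.
\]
The event has probability $O(\sqrt{n/m})$, so H\"older's inequality gives the claim for any $\lambda\in(1,\lambda_0)$.
\end{proof}

\begin{proof}[Proof of the positive part of Theorem~\ref{thm:iff}]
By Mercer's theorem, $G(x,x')=\sum_j\nu_j\psi_j(x)\psi_j(x')$ with $\psi_j$ orthonormal in $L^2$. Define $p>1$ by $\lambda=(p+1)/(p-1)$. H\"older's inequality over $j$ gives
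\[
\frac{\|G(\cdot,x)\|^2}{G(x,x)^2}=\frac{\sum_j\nu_j^2\psi_j(x)^2}{G(x,x)^2}\le G(x,x)^{-\frac{p+1}p}\Big(\sum_j\nu_j^{p+1}\psi_j(x)^2\Big)^{1/p}.
\]
The samples are exchangeable, and $x$ is independent of $X'$. H\"older's inequality for the expectation and Lemmas \ref{lem:eig} and \ref{lem:cluster} give
\[
\E\mathsf V\lesssim\sigma^2n\,\kappa^{-\frac{p+1}p}\big(\gamma^{p+1}\mathcal N\big)^{1/p}=\sigma^2(\mathcal N/n)^{1/p}\to0.
\]
For the bias take $X'=X$. Since $b>s$, the pair $U^*=(u^*,f^*)$ lies in $\V$, and $U^*-I(u^*|_X)$ is its projection onto $\V'$. Thus $\mathsf B\le\nu_1\|U^*\|_\V^2$. Finally $\E\nu_1^2\lesssim\gamma^2\mathcal N\to0$, because $\gamma\lesssim1/n$.
\end{proof}

\section{The Learning Curve: Proof of Theorem \ref{thm:curve}}\label{app:curve}

The hypotheses imply \eqref{eq:cond}. They also give $n^2/m\to0$ and $\ell^{2(s-k)}\lesssim\gamma$, and both $\Lambda$ and $n/\Lambda^d$ grow like positive powers of $n$. Hence $\mu(\Lambda)\lesssim\gamma$, and
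\[
\mathcal N\lesssim\Lambda^d+\gamma^{-2}\Big(\ell^{4(s-k)}\sum_{j\le m}j^{-4k/d}+m^{1-4s/d}\Big)\lesssim\Lambda^d+\log m+n^2/m\lesssim\Lambda^d.
\]
Take a dyadic $N\asymp\Lambda$. With probability tending to one, the $x_i$ are $4\ell$-separated and $D_N(X')=0$ for all $n+1$ choices of $X'$. We work on this event.

Applying Lemma~\ref{lem:repair} to the bumps $\chi_{x_i,c_0\ell}$ gives disjointly supported spikes of height one at the $x_i$, each of squared norm $O(1/\kappa)$. Therefore
\begin{equation}\label{eq:cost}
\gamma\|I(g|_X)\|_\V^2\lesssim|g|_n^2\ \text{ for every }g,\qquad\text{and}\qquad G(x,x)\gtrsim\kappa\ \text{ for each omitted sample }x.
\end{equation}
For $U\in\V$, \eqref{eq:zeros} gives $\|f\|_{-k}\lesssim\|u\|+\|\A u-f\|\lesssim\|u\|+\sqrt\gamma\|U\|_\V$. Also $\Lambda^{-k}\|f\|\lesssim\|f\|_{-k}+\sqrt\gamma\|f\|_t$ by interpolation. With Lemma~\ref{lem:samp} we obtain
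\begin{equation}\label{eq:both}
\|u\|^2+\Lambda^{-2k}\|f\|^2\lesssim\frac1n\sum_{x\in X'}u(x)^2+\gamma\|U\|_\V^2\qquad(U\in\V).
\end{equation}

\paragraph{Bias.}
Let $f_0$ be the Fourier truncation of $f^*$ at $\Lambda$. Put $u_0=\A^{-1}f_0$, $U_0=(u_0,f_0)$ and $\zeta=u^*-u_0$. Then $\|\zeta\|$, $\Lambda^{-k}\|f^*-f_0\|$ and $\sqrt\gamma\|U_0\|_\V$ are $O(\Lambda^{-r-k})$, and $|\zeta|_n=O_P(\Lambda^{-r-k})$. The pair
\[
I(u^*|_X)-U_0=I(\zeta|_X)-\big(U_0-I(u_0|_X)\big)
\]
has first component equal to $\zeta$ on $X$. By \eqref{eq:cost}, its norm is $\lesssim\gamma^{-1/2}|\zeta|_n+\|U_0\|_\V$. Now \eqref{eq:both} gives the term $\Lambda^{-r-k}$ for both components.

\paragraph{Variance.}
Let $S_1,S_2:\V'\to L^2$ be the two coordinate maps. By \eqref{eq:cost}, each sample $x$ contributes at most $C\sigma^2\kappa^{-2}\|S_iG_x\|^2$ to the variance of the $i$th component. Since $\langle S_iG_x,g\rangle=(S_1S_i^*g)(x)$, we have $\E_x\|S_iG_x\|^2=\|S_1S_i^*\|_{\mathrm{HS}}^2$.

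For $i=1$ this equals $\sum_j\nu_j^2$, whose mean is $O(\gamma^2\Lambda^d)$ by Lemma~\ref{lem:eig}. For $i=2$, restrict to the event $D_N(X')=0$, which does not involve $x$. There \eqref{eq:both} gives $\|S_1\|^2\lesssim\gamma$ and $\|S_2\|^2\lesssim\Lambda^{2k}\gamma=\Lambda^{-2t}$. As $S_2$ factors through $H^t$,
\[
\|S_1S_2^*\|_{\mathrm{HS}}^2\lesssim\gamma\sum_j\min\{\Lambda^{-2t},j^{-2t/d}\}\lesssim\gamma^2\Lambda^{d+2k}.
\]
Sum over the $n$ samples and use $n\gamma^2/\kappa^2=1/n$. By Markov's inequality, the two variances are $O_P(\sigma^2\Lambda^d/n)$ and $O_P(\sigma^2\Lambda^{d+2k}/n)$. \qed

\section{Applications: Proof of Theorem \ref{thm:mixed}}

We write $\tau$ for any quantity bounded by $Cn^{c}\ell^{c'}$, where the exponents $c,c'>0$ depend only on $d$ and $s$. Finitely many such quantities occur, and $\beta_0$ is chosen to make all of them $O(1/n)$. We may assume $\Lambda\le\sqrt n$.

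Let $(\psi_j)$ be an orthonormal basis of $L^2(\Omega)$ that is orthogonal in $H^{t+2}$, ordered by increasing norm. By Weyl's law and the interpolation property of Sobolev spaces \cite{Tri},
\[
\|g\|_i^2\asymp\sum_jj^{2i/d}\langle g,\psi_j\rangle^2\qquad(0\le i\le t+2).
\]
Let $\Pi_N$ be the projection onto the first $\lceil N^d\rceil$ of these functions.

\subsection{Estimates for the Equation}

\begin{lemma}\label{lem:pde}
Uniformly over admissible $\theta$, the following hold.
\begin{enumerate}
\item[(a)] $\|u_\theta\|_{j+\iota}\lesssim1+\|\theta\|_j$ for $j\in\{r,t\}$.
\item[(b)] $\|u_\theta-u^*\|\lesssim\|\theta-\theta^*\|_{(H^\iota)^*}$.
\item[(c)] $\|\theta-\theta^*\|\lesssim\|u_\theta-u^*\|_2$.
\item[(d)] $\|e\|_1+\|F\|\lesssim\|\nabla e-F\|+\|{-\dv(aF)}+qe\|$ for $e\in H_0^1$ and $F\in(H^1)^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use elliptic regularity \cite{GT} and Moser's inequality $\|gh\|_j\lesssim\|g\|_{L^\infty}\|h\|_j+\|g\|_j\|h\|_{L^\infty}$.

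(a) For the source this is elliptic regularity. For the potential, the maximum principle bounds $\|u_\theta\|_{L^\infty}$. Hence $\|u_\theta\|_{j+2}\lesssim1+\|qu_\theta\|_j\lesssim1+\|q\|_j+\|u_\theta\|_j$. For the conductivity, write $-\Delta u_\theta=\nabla\log a\cdot\nabla u_\theta+f/a$. The $W^{2,p}$ estimates bound $\|\nabla u_\theta\|_{L^\infty}$, and Moser's composition estimate gives $\|\log a\|_j+\|1/a\|_j\lesssim1+\|a\|_j$. Hence $\|u_\theta\|_{j+1}\lesssim1+\|a\|_j+\|u_\theta\|_j$. In both cases the last term is absorbed by interpolation, since $\|u_\theta\|\lesssim1$.

(b) Put $\A_\theta=-\dv(a\nabla\cdot)+q$ and $e=u_\theta-u^*$. Then
\begin{equation}\label{eq:diff}
\A_\theta e=(f-f^*)-(q-q^*)u^*+\dv\big((a-a^*)\nabla u^*\big),
\end{equation}
where at most one term on the right is nonzero. Test \eqref{eq:diff} with the solution $\phi\in H^2\cap H_0^1$ of $\A_\theta\phi=e$, which satisfies $\|\phi\|_2\lesssim\|e\|$. By (a), $u^*\in C^2(\bar\Omega)$. So $\|u^*\phi\|_2$ and $\|\nabla u^*\cdot\nabla\phi\|_1$ are $O(\|e\|)$, and (b) follows.

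(c) The left side of \eqref{eq:diff} has $L^2$ norm $O(\|e\|_2)$. This settles the source. It also settles the potential, because comparison with $q\equiv R$ bounds $u^*$ below by a positive constant. For the conductivity we use a transport estimate of the type in \cite[Lemma 24]{NGW}. Put $h=(a-a^*)/a^*$ and $\mathbf j=-a^*\nabla u^*$. Then $\dv\mathbf j=f$, and the outward normal component $\mathbf j\cdot\mathbf n$ is nonnegative because $u^*\ge0$. Thus
\[
\int_\Omega h\,\dv(h\mathbf j)=\frac12\int_\Omega fh^2+\frac12\int_{\partial\Omega}h^2\,\mathbf j\cdot\mathbf n\gtrsim\|h\|^2,
\]
and $\|h\|\lesssim\|\dv(h\mathbf j)\|=\|\A_\theta e\|$.

(d) Test the identity $\A_\theta e=-\dv(a(\nabla e-F))+(-\dv(aF)+qe)$ with $e$.
\end{proof}

\subsection{The Space of Spikes}

Let $H=H^s\cap H_0^1$ with the norm $\|\cdot\|_s$, and let $W=\{w\in H:\nabla w|_Z=0\}$. This space does not depend on $\theta$. Let $P:H\to W$ be the orthogonal projection, $K$ the reproducing kernel of $W$, and $\mathbf K=(K(x_i,x_j))_{i,j}$.

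\begin{lemma}\label{lem:spike}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(a)] All eigenvalues of $\mathbf K$ are of order $\kappa$.
\item[(b)] Every $w$ in the span of the $K(\cdot,x_i)$ satisfies $\ell^{1-s}\|w\|\le\tau\|w\|_s$.
\item[(c)] For all $e\in H$ and $F\in(H^s)^d$ with $\nabla e=F$ on $Z$,
\[
\max_i|(e-Pe)(x_i)|\le\tau\sqrt\kappa\,\big(\ell^{1-s}\|F\|+\|F\|_s\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $w\in W$, \eqref{eq:zeros} and the Poincar\'e inequality give $\|w\|_1\lesssim\ell^{s-1}\|w\|_s$. Since $d\ge3$, \eqref{eq:agmon} then gives $K(x,x)\lesssim\ell^{2s-d}=\kappa$.

Except with probability $O(n\ell)$, every $x_i$ is at distance at least $\ell$ from $\partial\Omega$. The gradients of $\chi_{x_i,c_0\ell}$ and $\chi_{x_i,c_0\ell/2}$ have disjoint supports, inside a ball that contains at most one point of $Z$. So one of these two bumps lies in $W$, and $K(x_i,x_i)\gtrsim\kappa$.

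The eigenvalues of $K$ on $L^2$ are $\lesssim\min\{\ell^{2s-2}j^{-2/d},j^{-2s/d}\}$. Since $\sum_{j\le m}j^{-4/d}\lesssim\ell^{3-d}$,
\begin{equation}\label{eq:hs}
\iint K(x,x')^2\,dx\,dx'\lesssim\kappa\ell^{2s-1}=\kappa^2\ell^{d-1}.
\end{equation}
So the off-diagonal part of $\mathbf K/\kappa$ has expected squared Frobenius norm $O(n^2\ell^{d-1})=o(1)$.

(b) By \eqref{eq:hs} and Markov's inequality, $\sum_i\|K(\cdot,x_i)\|^2\le n^2\kappa\ell^{2s-1}$ with probability $1-O(1/n)$. If $w=\sum_i\alpha_iK(\cdot,x_i)$, then $\|w\|_s^2\asymp\kappa|\alpha|^2$ by (a). Cauchy--Schwarz gives $\ell^{2-2s}\|w\|^2\lesssim n^2\ell\,\|w\|_s^2$.

(c) We have $e-Pe=TF$, where $TF$ is the element of $H$ of least norm whose gradient equals $F$ on $Z$. The map $T$ is linear and does not depend on $X$. Put $\langle F\rangle=\|F\|+\ell^s\|F\|_s$. The competitor $\sum_z\chi_{z,c_0\ell}\,F(z)\cdot(\cdot-z)$ and \eqref{eq:trace} show that $\|TF\|_s\lesssim\ell^{1-s}\langle F\rangle$. Apply \eqref{eq:zeros} to $\nabla TF-F\in H^{s-1}$, and then use \eqref{eq:agmon}. This gives
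\begin{equation}\label{eq:T}
\|TF\|_1\lesssim\langle F\rangle,\qquad \|TF\|_{L^\infty}\lesssim\ell^{1-d/2}\langle F\rangle.
\end{equation}
Split $F$ at $N=\ell^{-1+1/(2s)}$. The high part satisfies $\langle F-\Pi_NF\rangle\lesssim N^{-s}\|F\|_s$, so
\[
\|T(F-\Pi_NF)\|_{L^\infty}\lesssim\ell^{1/2}\sqrt\kappa\,\|F\|_s.
\]
For the low part, $\langle\Pi_NF\rangle\lesssim\|F\|$. By \eqref{eq:T}, $T\Pi_N$ is bounded from $L^2$ to $H^1$, and it has rank $O(N^d)$. Therefore
\[
\int\sup_{\|F\|\le1}|T\Pi_NF(x)|^2\,dx=\|T\Pi_N\|_{\mathrm{HS}}^2\lesssim\sum_{j\lesssim N^d}j^{-2/d}\lesssim N^{d-2}.
\]
By Markov's inequality, with probability $1-O(1/n)$ we have, for all $i$ and all $F$,
\[
|T\Pi_NF(x_i)|\le nN^{d/2-1}\|F\|=n\,\ell^{(d-2)/(4s)}\sqrt\kappa\,\ell^{1-s}\|F\|.\qedhere
\]
\end{proof}

\subsection{Reduction to Tikhonov Regularization}

Put $\M=\kappa\mathbf K^{-1}$ and $\langle g,h\rangle_\M=\frac1n(g|_X)^\top\M\,(h|_X)$, with the same notation for vectors. Then $|g|_\M\asymp|g|_n$, and
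\begin{equation}\label{eq:minnorm}
|g|_\M^2=\gamma\min\{\|w\|_s^2:w\in W,\ w|_X=g|_X\}.
\end{equation}

Equip $H^b$ with the norm $\|g\|_\Lambda^2=\|g\|^2+\gamma\|g\|_b^2$. Interpolation gives $\|g\|_j\lesssim\Lambda^j\|g\|_\Lambda$ for $0\le j\le b$. By \eqref{eq:agmon}, point evaluations have squared norm $O(\Lambda^d)$. So the quadratic form $|g|_n^2-\|g\|^2$ has expected squared Hilbert--Schmidt norm $O(\Lambda^{2d}/n)=o(1)$. With probability tending to one,
\begin{equation}\label{eq:equiv}
\|g\|_\Lambda^2\lesssim|g|_n^2+\gamma\|g\|_b^2\qquad(g\in H^b).
\end{equation}
We work on the event where Lemma~\ref{lem:spike}, \eqref{eq:equiv} and $|y|_n\lesssim1$ hold. By Lemma~\ref{lem:pde}(a), for $\theta\in\Theta$,
\begin{equation}\label{eq:small}
\J(\theta)\lesssim1\quad\Longrightarrow\quad\|u_\theta\|_\Lambda\lesssim1\quad\Longrightarrow\quad\sqrt\gamma\,\|u_\theta\|_{s+1}\le\tau.
\end{equation}

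Let $\theta_0=\Pi_\Lambda\theta^*$ and $\zeta=u^*-u_{\theta_0}$. Since $r>1+d/2$, we have $\theta_0\to\theta^*$ in $C^1$, so $\theta_0\in\Theta$ for large $n$. Also $\|\theta_0-\theta^*\|_{(H^\iota)^*}\lesssim\Lambda^{-r-\iota}$. Lemma~\ref{lem:pde}(a,b) and interpolation give
\begin{equation}\label{eq:approx}
\sqrt\gamma\,\|\theta_0\|_t\lesssim\Lambda^{-r-\iota},\qquad\|\zeta\|_j\lesssim\Lambda^{j-r-\iota}\quad(0\le j\le r+\iota).
\end{equation}
In particular $\J(\theta_0)\lesssim1$. Let $\mathcal E$ be $\gamma$ times the optimal value of \eqref{eq:mixed}.

\paragraph{Upper bound on $\mathcal E$.}
Take $\theta\in\Theta$ with $\J(\theta)\le\J(\theta_0)$. Let $w\in W$ be the minimum norm interpolant of $y-u_\theta|_X$. With $\mathbf e_1$ the first coordinate vector, put
\[
v'(x)=\sum_{z\in Z}\frac{q(z)w(z)}{a(z)}\,\chi_{z,c_0\ell}(x)\,(x-z)_1\,\mathbf e_1.
\]
On $Z$ we have $v'=0$ and $\dv(av')=qw$. Hence $(u_\theta+w,\ \nabla u_\theta+v',\ \theta)$ is feasible. By \eqref{eq:trace} and Lemma~\ref{lem:spike}(b),
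\[
\|v'\|_s\lesssim\ell^{1-s}\|w\|+\ell\|w\|_s\le\tau\|w\|_s.
\]
Now \eqref{eq:minnorm} and \eqref{eq:small} give $\mathcal E\le\inf_\Theta\J+\tau\lesssim1$. The feasible set is weakly closed, because $H^s$ and $H^t$ embed compactly in $C^1(\bar\Omega)$. So a minimizer exists.

\paragraph{Lower bound on $\mathcal E$.}
Take any minimizer, and let $a,q$ be the coefficients belonging to $\hat\theta$. Put $e=\hat u-u_{\hat\theta}\in H$ and $F=\hat v-\nabla u_{\hat\theta}$. Since $\mathcal E\lesssim1$, Lemma~\ref{lem:pde}(a) gives
\[
\|e\|_s+\|F\|_s+\|\hat\theta\|_t\lesssim\gamma^{-1/2}=\Lambda^b.
\]
If the unknown is $a$ or $q$, it is bounded, so interpolation gives $\|\hat\theta\|_s\lesssim\Lambda^{bs/t}\le n^s$. Thus $\|a\|_s+\|q\|_s\lesssim n^s$ in all three problems.

The residuals $\nabla e-F$ and $-\dv(aF)+qe$ vanish on $Z$, and their $H^{s-1}$ norms are $O(n^s\gamma^{-1/2})$. By \eqref{eq:zeros} and Lemma~\ref{lem:pde}(d),
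\begin{equation}\label{eq:e}
\|e\|_1+\|F\|\lesssim n^s\ell^{s-1}\gamma^{-1/2}=n^{s+1/2}\ell^{d/2-1}\le\tau.
\end{equation}
In particular $\sqrt\kappa(\ell^{1-s}\|F\|+\|F\|_s)\lesssim n^{s+1/2}$, and Lemma~\ref{lem:spike}(c) gives $|e-Pe|_\M\le\tau$. Since $e|_X=y-u_{\hat\theta}|_X$, \eqref{eq:minnorm} yields
\[
|y-u_{\hat\theta}|_\M\le|Pe|_\M+\tau\le\sqrt\gamma\,\|e\|_s+\tau.
\]
This first shows that $\J(\hat\theta)\lesssim1$. Then \eqref{eq:small} allows us to replace $\|e\|_s$ by $\|\hat u\|_s$ in the last display. Hence
\[
\J(\hat\theta)\le\mathcal E+\tau\le\inf_\Theta\J+\tau.
\]
Together with \eqref{eq:e}, this proves part (a).

\subsection{Rates}

Put $g=u_{\hat\theta}-u_{\theta_0}$. Expanding $\J(\hat\theta)\le\J(\theta_0)+C/n$ and using \eqref{eq:approx}, we find
\[
|g|_\M^2+\gamma\|\hat\theta\|_t^2\le2\langle\varepsilon+\zeta,g\rangle_\M+C\delta_n^2.
\]
By \eqref{eq:equiv} and Lemma~\ref{lem:pde}(a), $\|g\|_\Lambda^2\lesssim|g|_\M^2+\gamma\|\hat\theta\|_t^2+\delta_n^2$. Markov's inequality gives $|\zeta|_\M=O_P(\delta_n)$. The matrix $\M$ is independent of the noise, so
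\[
\E_\varepsilon\sup_{\|h\|_\Lambda\le1}\langle\varepsilon,h\rangle_\M^2\le\frac{\sigma^2\|\M\|^2}{n^2}\sum_i\sup_{\|h\|_\Lambda\le1}h(x_i)^2\lesssim\frac{\Lambda^d}n.
\]
Combining these bounds gives $\|g\|_\Lambda=O_P(\delta_n)$. By \eqref{eq:approx}, $\|u_{\hat\theta}-u^*\|_j=O_P(\Lambda^j\delta_n)$ for $j=0,1,2$. Part (b) now follows from \eqref{eq:e} and Lemma~\ref{lem:pde}(c). \qed

\subsection{Optimality and the Periodic Case}\label{app:minimax}

We recall the standard lower bound for the source and the potential under Gaussian noise. Let $N\asymp n^{1/(2r+4+d)}$. Perturb a smooth, strictly admissible parameter by a sum of $\asymp N^d$ disjointly supported terms $\pm cN^{-r-2}\Delta\chi_{w,1/N}$. For small $c$, all sign patterns stay in a fixed admissible $H^r$ ball.

Changing one sign changes $\theta$ by $\asymp N^{-r-d/2}$ in $L^2$, and by $O(N^{-r-2-d/2})$ in $(H^2)^*$. By Lemma~\ref{lem:pde}(b), the two laws of the data have Kullback--Leibler divergence $O(nN^{-2r-4-d})=O(1)$. Assouad's lemma bounds the minimax $L^2$ error below by a constant times $N^{-r}$, which matches Remark~\ref{rem:rates}.

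Finally, this appendix also applies to the source problem on $\T^d$ with a known $q>0$. Take $H$ to be the mean-zero subspace of $H^s$, and subtract the mean from each bump in Lemma~\ref{lem:spike}. Lemma~\ref{lem:pde}(d) then holds for all $e\in H^1$. In the lower bound on $\mathcal E$, subtract the mean of $e$ before applying $P$. This mean is at most $\tau$ in absolute value by \eqref{eq:e}, so the remaining steps are unchanged.

\end{document}
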